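# Consensus in Community Graphs under Cognitive Biases That Are Receptive Only on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion model of Alvim, Gaspar da Silva, Knight and Valencia, a strongly connected society reaches consensus if every cognitive bias is continuous and lies in the receptive-resistant region $\mathbf R$. We show that, on a large class of graphs, only the *average* bias has to lie in $\mathbf R$. Each edge draws its bias independently from a finite menu. The biases on the menu vanish at zero, have nonnegative slope there and have Lipschitz derivatives, but they may be backfiring, malleable or insular. Their mean lies in $\mathbf R$ and has slope in $(0,1)$ at zero. The $n$ agents form groups of equal size, joined by sufficiently good expanders of degree at least $d$ along an *arbitrary* weighted directed graph. For explicit relative entropies $\kappa_r$, we prove that if $d\ge c\ln n$ with $c>1/\kappa_1$, then both consensus theorems of the model hold with high probability, for all initial opinions simultaneously. For strongly connected blow-ups with edge set $E$, it suffices that $d\ge c\ln|E|$ with $c>1/\min\{\kappa_{1/2},2\kappa_1\}$. For odd biases satisfying a nondegeneracy condition, neither constant can be improved.

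**Keywords:** Cognitive bias, Multi-Agent Systems, Social Networks, Consensus

## 1 Introduction

Models of opinion dynamics describe how people who listen to one another come to agree or remain divided. In the DeGroot model [5], each agent repeatedly averages the opinions of those who influence them. Alvim, Gaspar da Silva, Knight and Valencia [1] extended this model by placing a *cognitive bias* on each edge: a function that turns a disagreement into a reaction. They distinguish malleable ($\mathbf M$), receptive-resistant ($\mathbf R$), backfire ($\mathbf B$) and insular ($\mathbf I$) reactions. For continuous biases in $\mathbf R$ they prove two theorems. A strongly connected society reaches consensus, and an arbitrary society converges to an opinion exactly when its source components do.

The model was designed so that different kinds of bias can coexist. Yet these theorems cease to apply as soon as one edge leaves $\mathbf R$, and a large society will contain many such edges. How much backfire, malleability and insularity can a society absorb and still be sure to agree?

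There are two obstacles to an answer. First, the proofs in [1] and in its successors [9,10] rely on opinions staying between the current minimum and maximum, and one backfiring edge destroys this property. Second, the law of large numbers is not enough. Consensus concerns infinite time and every initial state, and the random fluctuations of the biases can be far larger than the weak influences that hold a network together.

We study societies in which each edge draws its bias independently from a finite menu of *regular* biases (Def. 1) that is *receptive on average* (Def. 2). The graphs are *community graphs* of degree $d$ (Def. 3). These are obtained from any influence graph by replacing agents with groups and edges with sufficiently good expanders. Under these assumptions we prove the following, where the exponents $\kappa_r$ depend only on the law of the biases.

- If $d\ge c\ln n$ with $c>1/\kappa_1$, then with high probability both theorems of [1] hold for every initial state. Nothing is assumed about the number of groups, the weights between them, or the mixing time of the network.
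- For strongly connected *blow-ups*, in which linked groups are completely joined, $d\ge c\ln|E|$ with $c>1/\min\{\kappa_{1/2},2\kappa_1\}$ suffices. In this range there may be agents who are repelled even by a unanimous society, and consensus is still reached.
- If the biases are odd and their law is nondegenerate (Def. 4), both constants are optimal for these classes of graphs.

For instance, let 10% of the edges backfire and let the rest follow the DeGroot rule. No bias then lies in $\mathbf R$. Nevertheless, every large strongly connected blow-up with groups of size at least $\ln|E|$ reaches consensus with high probability.

## 2 An Opinion Model with Mixed Biases

### 2.1 Bias Update

We recall the model of [1]. An *influence graph* $G=(A,E,I)$ has $n$ agents, and an edge $(j,i)$ of weight $I_{j,i}>0$ means that $j$ influences $i$. Put $W_{ij}=I_{j,i}/\sum_h I_{h,i}$ if $(j,i)\in E$, and $W_{ij}=0$ otherwise. Each edge $(j,i)$ carries a bias $\beta_{ij}:[-1,1]\to[-1,1]$. From an initial state $B^0\in[0,1]^A$, opinions evolve by $B^{t+1}=\mu(B^t)$, where

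$$\mu(x)_i=[x_i+u_i(x)]_0^1,\qquad u_i(x)=\sum_j W_{ij}\,\beta_{ij}(x_j-x_i),$$

and $[y]_0^1=\min(\max(y,0),1)$ is the clamp. A set of agents *converges to $v$* if all its opinions tend to $v$. It *converges to consensus* if this holds for some $v$. A *source component* is a strongly connected component that no edge enters from outside.

### 2.2 Mixed Biases

**Definition 1 (Regular Bias).** A bias $\beta$ is *regular* if it has a Lipschitz derivative, $\beta(0)=0$ and $\beta'(0)\ge0$. Its *gain* at $z\ne0$ is $\beta(z)/z$, and its gain at $0$ is $\beta'(0)$.

A regular bias lies in $\mathbf R$, $\mathbf M$, $\mathbf B$ or $\mathbf I$ if its gain at every $z\neq0$ is, respectively, in $(0,1)$, at least $1$, negative, or zero. The biases $\mathtt{degroot}(z)=z$, $\mathtt{backf}(z)=-z^3$ and $\mathtt{ins}(z)=0$ of [1] are regular, and so is its confirmation bias. Its discontinuous fanaticism bias is not.

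Fix a *menu* $\varphi_1,\dots,\varphi_k$ of regular biases. A *profile* is a probability vector $q\in\mathbb R^k$, and we write $\varphi_q=\sum_l q_l\varphi_l$. Fix also a profile $p$ with positive entries, called the *law*. Each edge independently receives the bias $\varphi_l$ with probability $p_l$ and keeps it forever. All probabilities below refer to this draw.

**Definition 2 (Receptive on Average).** The law is *receptive on average* if the mean bias $\bar\beta=\varphi_p$ lies in $\mathbf R$ and $0<\bar\beta'(0)<1$.

### 2.3 Community Graphs

Let $J$ denote a square matrix whose entries are all equal and whose rows sum to $1$. Matrix norms are spectral norms.

**Definition 3 (Community Graph).** $G$ is a *$(d,\lambda)$-community graph* if $A$ is partitioned into *groups* of a common size $m$ such that, for all groups $a,b$, the block $(W_{ij})_{i\in a,j\in b}$ equals $w_{ab}P^{ab}$. Here $w_{ab}\ge0$, and $P^{ab}$ is a row-stochastic matrix with

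$$P^{ab}_{ij}\le 1/d,\qquad \|P^{ab}-J\|\le\lambda .$$

The *skeleton* is the graph on the groups with an edge from $b$ to $a$ whenever $w_{ab}>0$. If $m=d$ and every $P^{ab}$ equals $J$, then $G$ is a *$d$-blow-up*.

With one group, the definition covers complete graphs and sparse regular expanders. With many groups it allows long cycles, hierarchies and arbitrarily weak links between communities. Every influence graph is the skeleton of a $d$-blow-up.

## 3 Average Bias and Consensus

### 3.1 Dissent Exponents

Suppose that everyone except agent $i$ holds the opinion $v$. Before clamping, one update multiplies $x_i-v$ by $1-\gamma$, where $\gamma$ is the gain at $v-x_i$ of the weighted average of the biases of $i$. So $i$ approaches the others when $0<\gamma<2$. The following exponents measure how unlikely this is to fail. Write $\mathrm{KL}(q)=\sum_l q_l\ln(q_l/p_l)$.

**Definition 4 (Dissent Exponents).** For $r\in\{\frac12,1\}$, let $\kappa_r$ be the infimum of $\mathrm{KL}(q)$ over the profiles $q$ for which $\varphi_q$ has gain outside $(0,2)$ somewhere on $[-r,r]$, with $\inf\emptyset=\infty$. Define $\kappa_r^\circ$ in the same way with $[0,2]$ in place of $(0,2)$. The law is *nondegenerate* if $\kappa_r^\circ=\kappa_r$ for both values of $r$.

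If the law is receptive on average, then $0<\kappa_1\le\kappa_{1/2}$ by compactness. The equality $\kappa_r^\circ=\kappa_r$ holds, for example, if a minimizing profile has nonpositive gain at a point of $[-r,r]$ where some bias on the menu has negative gain. It suffices to mix in a little of that bias.

**Example 1 (DeGroot and Backfire).** Let an edge carry $\mathtt{backf}$ with probability $\varepsilon\in(0,\frac12)$, and $\mathtt{degroot}$ otherwise. A profile with backfire share $t$ has gain $1-t-tz^2$. Hence the law is receptive on average and nondegenerate, and

$$\kappa_1=\tfrac12\ln\frac1{4\varepsilon(1-\varepsilon)},\qquad 
\kappa_{1/2}=\tfrac45\ln\frac{4}{5\varepsilon}+\tfrac15\ln\frac1{5(1-\varepsilon)} .$$

For $\varepsilon=0.1$ we get $2\kappa_1\approx1.02$ and $\kappa_{1/2}\approx1.36$. For $\varepsilon=0.01$ we get $2\kappa_1\approx3.23$ and $\kappa_{1/2}\approx3.19$. So either term of $\min\{\kappa_{1/2},2\kappa_1\}$ can be the smaller.

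### 3.2 Consensus in Strongly Connected Graphs

**Theorem 1 (Consensus I).** *Fix a finite menu of regular biases and a law that is receptive on average.*

*(a) For every $\kappa\in(0,\kappa_1)$ there are $\lambda>0$ and $d_0$ with the following property. If $d\ge d_0$ and $G$ is a strongly connected $(d,\lambda)$-community graph, then with probability at least $1-ne^{-\kappa d}$ the agents converge to consensus from every initial state.*

*(b) For every $\kappa\in(0,\min\{\kappa_{1/2},2\kappa_1\})$ there is $d_0$ with the following property. If $d\ge d_0$ and $G$ is a strongly connected $d$-blow-up, then the same conclusion holds with probability at least $1-|E|e^{-\kappa d}$.*

The initial state may thus be chosen by an adversary who knows all the biases. The constants $\lambda$ and $d_0$ do not depend on the skeleton. We comment on two of the hypotheses.

*The Mean Bias.* If the menu has a single bias, a blow-up whose groups start unanimous evolves exactly like its skeleton. The counterexamples of [1] with a bias in $\mathbf M$, $\mathbf B$ or $\mathbf I$ then persist for every $d$. So the hypothesis on $\bar\beta$ cannot be dropped.

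*The Graph.* Large degrees alone do not suffice. In Ex. 1, join two cliques of any size by one edge in each direction. With probability $\varepsilon^2$ both edges backfire, and cliques starting at $0$ and $1$ then never move.

### 3.3 Proof Outline of Th. 1

In place of the maximum opinion we use the potential $\sum_i\pi_iF(x_i)$, where $F$ is a steep hyperbolic cosine. The weights $\pi$ are stationary for the linearization at consensus of the *realized* random system. This choice cancels all first-order terms exactly, which is why the mixing time of the network never enters.

The remaining terms are quadratic in the disagreements. If every edge carried $\bar\beta$, the convexity of $F$ would make them negative (Lem. A.1). We estimate the effect of the randomness on one pair of groups at a time, relative to the disagreement between those two groups. It is negligible, apart from terms attached to agents with atypical edges (Lem. A.4). Such agents move toward the mean of their group (Lem. A.5), so a quadratic correction to the potential absorbs these terms. This proves (a).

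In (b) there may be *dissenters*, who stay far from their group. Below the exponent $\kappa_{1/2}$, nobody can dissent at a distance of $\frac12$ or less. A dissenter above their group therefore belongs to a group whose mean is below $\frac12$, and vice versa. Below the exponent $2\kappa_1$, no dissenter also repels their audience, since that requires two independent rare events. Every dissenter thus pulls the society *toward $\frac12$*, and this decreases the potential when $F$ is centered at $\frac12$ (Prop. A.2).

Complete proofs are in the Appendix.

### 3.4 Consensus in Community Graphs with Arbitrary Skeletons

**Theorem 2 (Consensus II).** *Fix a finite menu of regular biases, a law that is receptive on average, and $\kappa\in(0,\kappa_1)$. There are $\lambda>0$ and $d_0$ such that, for $d\ge d_0$ and every $(d,\lambda)$-community graph, the following holds with probability at least $1-ne^{-\kappa d}$. From every initial state, each source component converges to consensus, and $A$ converges to $v$ if and only if every source component converges to $v$.*

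### 3.5 Optimality of the Exponents

**Theorem 3 (Optimality).** *Fix a finite menu of odd regular biases and a law that is receptive on average.*

*(a) Let $\kappa>\min\{\kappa^\circ_{1/2},2\kappa^\circ_1\}$. For all large $d$ there is a strongly connected $d$-blow-up with at most $e^{\kappa d}$ edges in which, with probability tending to $1$ as $d\to\infty$, some initial state does not lead to consensus.*

*(b) Let $\kappa>\kappa_1^\circ$. The same holds with "strongly connected" replaced by "having exactly one source component".*

For odd biases with a nondegenerate law, the exponents in Th. 1(b) and Th. 2 are therefore best possible. They can differ because a dissenter in a strongly connected society draws the others closer until the dissent ends, whereas a source component cannot be moved from outside.

## 4 Concluding Remarks and Related Work

On community graphs of logarithmic degree, with independent regular biases, the receptiveness required in [1] is needed only on average. The optimality in Th. 3 is over a class of graphs, and a particular graph may need a smaller degree. We do not know whether the exponent of Th. 1(b) holds for sparse community graphs. We have not treated discontinuous biases or biases with negative slope at zero.

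Paz et al. [9,10] extend the results of [1] to more general biases and to changing influence. As in Moreau's theorem [8], every update in these works remains an average of current opinions. Repulsive edges have been studied mainly in linear models. On a directed graph whose attractive part is strongly connected, consensus survives repulsion below a graph-dependent bound obtained by perturbation [11, Th. 4]. Zelazo and Bürger [13] treat negative weights and sector-bounded nonlinearities on undirected graphs. Kann and Feng [6] simulate a nonlinear model with repulsion on random networks. Andreou and Olvera-Cravioto [2] prove mean-field approximations for a linear opinion model with communities.

The closest threshold results concern synchronization. McRae, Abdalla, Bandeira and Boumal [7] show that an energy on a product of spheres, with symmetric random signs on an Erdős–Rényi graph, has no spurious local optima down to nearly the optimal logarithmic degree. Their setting has a gradient structure and a global spectral gap, and ours has neither. Separating the noise into row sums and a part of small spectral norm is a standard idea in that literature, and the splitting in our Lem. A.4 parallels their Lemma 1. Convex functions weighted by a stationary vector are classical Lyapunov functions for linear averaging; see [12]. The exponentials in Lem. A.1 are in the spirit of the Cole–Hopf transformation.

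## A Appendix

**Remark A.1 (Notation).** Throughout, the biases are regular, the law is receptive on average, and $G$ is a community graph. In formulas, $a$ is the group of $i$ and $b$ is the group of $j$. For a vector $f$ on a group, $\langle f\rangle$ is its average and $\|f\|=\langle f^2\rangle^{1/2}$. For a vector $f$ on $A$, $f_a$ is its restriction to $a$. Products and absolute values of vectors are entrywise.

We allow an edge to carry any profile $q^{ij}$, so that $\beta_{ij}=\varphi_{q^{ij}}$. The bias on a self-loop has no effect on $\mu$, so in the random model we set $q^{ii}=p$. Let $s_{ij}=\beta_{ij}'(0)$ and $s=\bar\beta'(0)$, and define

$$\bar W_{ij}=\frac{w_{ab}}m,\qquad \beta_i^{\rm in}=\sum_jW_{ij}\beta_{ij},\qquad N^{ab,l}_{ij}=P^{ab}_{ij}q^{ij}_l-\frac{p_l}m .$$

In a blow-up with $w_{ab}>0$, put also $\beta^{\rm out}_{aj}=\frac1m\sum_{i\in a}\beta_{ij}$.

**Remark A.2 (Deterministic Conditions).** Fix $\eta\in(0,\frac12)$ such that the gain of $\bar\beta$ is at least $2\eta$ everywhere, and let $\rho=\frac12+\eta$. A bias is *$r$-stable* if its gain lies in $[\eta,2-\eta]$ on $[-r,r]$. We use three conditions.

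- **(C1)** $\|P^{ab}-J\|\le\delta$ and $\|N^{ab,l}\|\le\delta$ for all $l$, whenever $w_{ab}>0$.
- **(C2$_r$)** $\beta_i^{\rm in}$ is $r$-stable for every agent $i$ who has an influencer.
- **(C3)** If $\beta_j^{\rm in}$ is not $1$-stable, then $\beta^{\rm out}_{aj}$ is $1$-stable for every group $a$ that $j$ influences.

The letters $C,c$ and the constants in $O(\cdot)$ denote positive numbers that depend only on the menu, $p$ and $\eta$. They may change from line to line. The number $\delta>0$ is sufficiently small in terms of the same data.

In Sections A.1 and A.2 we assume (C1) and (C2$_\rho$), that the skeleton is strongly connected, and that $\sum_bw_{ab}=1$ for every $a$.

### A.1 Basic Estimates

**Lemma A.1 (Potential).** *There is $\Lambda>0$ such that, for all $v,x,y\in[0,1]$, the function $F(x)=\cosh(\Lambda(x-v))-1$ satisfies*

$$F(x+\bar\beta(y-x))\le(1-s)F(x)+sF(y)-c(y-x)^2 .$$

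*Proof.* Let $\beta(z)$ be either $\bar\beta(z)$ or $-\bar\beta(-z)$. Then $\beta(z)\le sz+Cz^2$, and $\beta(z)<\max(z,0)$ for $z\ne0$. Put $g_\Lambda(z)=\Lambda^{-1}\ln(1-s+se^{\Lambda z})$. By the power mean inequality, $g_\Lambda$ is nondecreasing in $\Lambda$. It tends uniformly to $\max(z,0)$ as $\Lambda\to\infty$.

We have $g_\Lambda(0)=0$, $g_\Lambda'(0)=s$ and $g_\Lambda''(0)=\Lambda s(1-s)$. Hence for some $\Lambda_0,z_0>0$ we have $g_\Lambda(z)\ge\beta(z)+z^2$ whenever $|z|\le z_0$ and $\Lambda\ge\Lambda_0$. For $z_0\le|z|\le1$, the difference $\max(z,0)-\beta(z)$ is bounded away from $0$. So for large $\Lambda$ we have $g_\Lambda(z)\ge\beta(z)+cz^2$ on $[-1,1]$, and therefore

$$e^{\pm\Lambda\bar\beta(z)}\le1-s+se^{\pm\Lambda z}-cz^2 .$$

Take $z=y-x$, multiply by $\frac12e^{\pm\Lambda(x-v)}$, and add the two inequalities. ∎

From now on $F$ is this function, and all constants are uniform in its center $v$. Clamping moves a point toward $v$, so $F(\mu(x)_i)\le F(x_i+u_i(x))$.

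**Lemma A.2 (Stationary Weights).** *There is a vector $\pi\ge0$, with group averages $\alpha_a=\langle\pi_a\rangle>0$, such that*

1. $\sum_{i,j}\pi_iW_{ij}s_{ij}(f_j-f_i)=0$ *for every* $f\in\mathbb R^A$;
2. $\|\pi_a-\alpha_a\|\le C\delta\alpha_a$ *and* $\|\pi_a\|\le2\alpha_a$ *for every* $a$;
3. $\frac12\alpha_b\le\sum_a\alpha_aw_{ab}\le2\alpha_b$ *for every* $b$.

*Proof.* Let $\hat s_i=\sum_jW_{ij}s_{ij}$, which is at least $\eta$ by (C2$_\rho$). The matrix $S^{ab}=(P^{ab}_{ij}s_{ij})$ equals $sJ+\sum_l\varphi_l'(0)N^{ab,l}$. Hence $\|S^{ab}-sJ\|\le C\delta$ and $\|\hat s_a-s\|\le C\delta$.

Define $(T\pi)_j=\hat s_j^{-1}\sum_i\pi_iW_{ij}s_{ij}$. Consider the closed convex cone of vectors $\pi\ge0$ with $\|\pi_a\|\le2\langle\pi_a\rangle$ for all $a$. For $\pi$ in this cone put $t_b=\sum_a\langle\pi_a\rangle w_{ab}$. The vectors $\hat s_b(T\pi)_b=\sum_aw_{ab}\pi_aS^{ab}$ and $t_b\hat s_b$ are both within $C\delta t_b$ of the constant $st_b$ in norm. Dividing by $\hat s_b\ge\eta$ gives

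$$\|(T\pi)_b-t_b\|\le C\delta t_b. \tag{1}$$

Also $T\pi\ge0$, since $s_{ij}\ge0$. So $T$ preserves the cone. It also preserves $\sum_i\hat s_i\pi_i$, and Brouwer's theorem gives a fixed point with this sum equal to $1$.

The fixed-point equation is item 1, and (1) gives items 2 and 3. By item 3, $\alpha_a>0$ and $w_{ab}>0$ imply $\alpha_b>0$. By strong connectivity, all $\alpha_a$ are positive. ∎

For a state $x$, define

$$X_a=\langle x_a\rangle,\qquad z_i=x_i-X_a,$$
$$e_{ab}=\frac1{m^2}\sum_{i\in a,\,j\in b}(x_j-x_i)^2=\|z_a\|^2+\|z_b\|^2+(X_a-X_b)^2,$$
$$e_a=\sum_bw_{ab}e_{ab},\qquad \mathcal E(x)=m\sum_a\alpha_ae_a .$$

The *energy* $\mathcal E$ is a nonnegative quadratic form that vanishes exactly on constant vectors. For a row vector $\omega$ on $A$, let $|\omega|_*=\max_a\|\omega_a\|/\alpha_a$. By (C1), Lem. A.2(3) and the definitions,

$$|\omega W|_*\le4|\omega|_*,\qquad |\omega(W-\bar W)|_*\le2\delta|\omega|_*,\tag{2}$$
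$$\sum_i\omega_ie_a\le|\omega|_*\,\mathcal E,\qquad \sum_j(\omega\bar W)_jz_j^2\le2|\omega|_*\,\mathcal E .\tag{3}$$

Finally, put $\zeta_i=\sum_{b,l}w_{ab}|(N^{ab,l}\mathbf 1)_i|$. Then $\zeta_i\le k$ and $\|\zeta_a\|\le k\delta$.

**Lemma A.3 (Mixing).** *Let $w_{ab}>0$, $N=N^{ab,l}$ and $y\in\mathbb R^b$. Let $\xi_i$ be the supremum of $|\sum_jN_{ij}f(y_j)|$ over all $1$-Lipschitz $f$ with $f(0)=0$. Then $\|\xi\|\le5\sqrt\delta\,\|y\|$.*

*Proof.* By scaling, assume $\|y\|=1$. Let $R=\delta^{-1/2}$ and $h=\max(|y|-R,0)$. Then $\langle h\rangle\le1/R$ and $\|h\|\le1$. Let $\chi_t(j)$ be $1$ if $0<t<y_j$, be $-1$ if $y_j<t<0$, and be $0$ otherwise.

The value $f(y_j)$ differs from $\int_{-R}^Rf'(t)\chi_t(j)\,dt$ by at most $h_j$. Since $|N|\le P^{ab}+J$ entrywise,

$$\xi\le\int_{-R}^R|N\chi_t|\,dt+(P^{ab}+J)h .$$

By (C1), $\|\xi\|\le2R\delta+2\langle h\rangle+\delta\|h\|\le5\sqrt\delta$. ∎

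**Lemma A.4 (Drift).** *There is a vector $\omega^0\ge0$ with $|\omega^0|_*\le C\delta$ such that every state $x$ satisfies*

$$\sum_i\pi_i\big[F(x_i+u_i)-F(x_i)\big]\le-c\,\mathcal E(x)+\sum_i\omega_i^0z_i^2 .$$

*Proof.* Define

$$Q(x,u)=F(x+u)-F(x)-F'(x)u,$$
$$\psi_l(x,y)=F'(x)\varphi_l(y-x)-\varphi_l'(0)\big(F(y)-F(x)\big).$$

We have $|Q|\le Cu^2$ and $|\partial_uQ|\le C|u|$. By regularity, $|\psi_l|\le C(y-x)^2$ and $\partial_y\psi_l$ is $C$-Lipschitz in $x$. By Lem. A.2(1) with $f_i=F(x_i)$, the left side of the claim equals $\sum_i\pi_i\Gamma_i$, where

$$\Gamma_i=Q(x_i,u_i)+\sum_{j,l}W_{ij}q^{ij}_l\,\psi_l(x_i,x_j).$$

*Step 1: replacing $\pi$ by its group averages.* We have

$$|\Gamma_i|\le C\sum_jW_{ij}(x_j-x_i)^2\le C\big(z_i^2+(Wz^2)_i+e_a\big).$$

The vector $\nu_i=|\pi_i-\alpha_a|$ satisfies $|\nu|_*\le C\delta$. So by (3),

$$\sum_i\pi_i\Gamma_i\le m\sum_a\alpha_a\langle\Gamma_a\rangle+C\sum_i(\nu+\nu W)_iz_i^2+C\delta\mathcal E .$$

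*Step 2: the averaged system.* Define $\bar u_i$ and $\bar\Gamma_i$ like $u_i$ and $\Gamma_i$, with $\bar W$ in place of $W$ and $p$ in place of every $q^{ij}$. Then

$$\bar\Gamma_i=F(x_i+\bar u_i)-(1-s)F(x_i)-s\sum_j\bar W_{ij}F(x_j).$$

Since $x_i+\bar u_i=\sum_j\bar W_{ij}\big(x_i+\bar\beta(x_j-x_i)\big)$, Jensen's inequality and Lem. A.1 give $\langle\bar\Gamma_a\rangle\le-ce_a$. Moreover,

$$\Gamma_i-\bar\Gamma_i=Q(x_i,u_i)-Q(x_i,\bar u_i)+\sum_{b,l}w_{ab}\sum_{j\in b}N^{ab,l}_{ij}\psi_l(x_i,x_j).$$

*Step 3: the terms with $Q$.* Let $\xi^{ab,l}$ be the vector of Lem. A.3 for $y=x_b-X_a$, and note that $\|y\|^2\le e_{ab}$. Put $\xi_i=\sum_{b,l}w_{ab}\xi_i^{ab,l}$, so that $\|\xi_a\|\le C\sqrt{\delta e_a}$.

The difference $\varphi_l(x_j-x_i)-\varphi_l(-z_i)$ is a $C$-Lipschitz function of $y_j$ that vanishes at $y_j=0$. Hence $|u_i-\bar u_i|\le C(\xi_i+\zeta_i|z_i|)$. Also $|\bar u_i|\le C(|z_i|+\sqrt{e_a})$. Therefore

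$$|Q(x_i,u_i)-Q(x_i,\bar u_i)|\le C(\xi_i+\zeta_i|z_i|)\big(|z_i|+\sqrt{e_a}+\xi_i\big).$$

By Cauchy–Schwarz, the average of this over $i\in a$ is at most $C\sqrt\delta\,e_a+C\langle\zeta_az_a^2\rangle$.

*Step 4: the terms with $\psi_l$.* Write

$$\psi_l(x_i,x_j)=\psi_l(x_i,X_a)+\psi_l(X_a,x_j)+f_i(x_j-X_a).$$

Then $f_i(0)=0$, and $f_i$ is $C|z_i|$-Lipschitz because $\partial_y\psi_l$ is Lipschitz in $x$. The first two summands are at most $Cz_i^2$ and $C(z_j^2+e_{ab})$ in absolute value. With $N=N^{ab,l}$, Lem. A.3 gives

$$\Big|\frac1m\sum_{i,j}N_{ij}\psi_l(x_i,x_j)\Big|\le C\big\langle|N\mathbf 1|\,z_a^2\big\rangle+C\big\langle|N^{\top}\mathbf 1|\,z_b^2\big\rangle+C\sqrt\delta\,e_{ab}.$$

Combining the four steps, the errors $C\sqrt\delta\,\mathcal E$ are absorbed by $-c\mathcal E$. The claim follows with

$$\omega_j^0=C\Big(\nu_j+(\nu W)_j+\alpha_b\zeta_j+\sum_{a,l}\alpha_aw_{ab}\big|((N^{ab,l})^{\top}\mathbf 1)_j\big|\Big).$$

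This vector does not depend on $x$. It satisfies $|\omega^0|_*\le C\delta$ by (2), (C1) and Lem. A.2(3). ∎

Below, a prime on $x$, $X$ or $z$ refers to the state $x'=\mu(x)$.

**Lemma A.5 (Relaxation).** *There is a constant $C_1$ such that, if $\beta_i^{\rm in}$ is $r$-stable and $|z_i|\le r$, then*

$$(z_i')^2\le(1-\eta)z_i^2+C_1(Wz^2)_i+C_1e_a .$$

*Proof.* For every agent $i$,

$$|u_i-\beta_i^{\rm in}(-z_i)|\le C\sum_jW_{ij}|x_j-X_a|\le C\big((W|z|)_i+\sqrt{e_a}\big).$$

Averaging over $a$ and using $\|P^{ab}\|\le2$ gives $|X_a'-X_a|\le\langle|u_a|\rangle\le C\sqrt{e_a}$.

Since $X_a\in[0,1]$, clamping gives $|x_i'-X_a|\le|z_i+u_i|$. Stability gives $|z_i+\beta_i^{\rm in}(-z_i)|\le(1-\eta)|z_i|$. Hence

$$|z_i'|\le(1-\eta)|z_i|+C\big((W|z|)_i+\sqrt{e_a}\big).$$

Now square, using $((1-\eta)f+g)^2\le(1-\eta)f^2+g^2/\eta$ and $(W|z|)_i^2\le(Wz^2)_i$. ∎

### A.2 Lyapunov Functions

**Proposition A.1 (Community Graphs).** *Assume (C2$_1$). For every center $v\in[0,1]$ there is $\omega\ge0$ such that $V(x)=\sum_i\big(\pi_iF(x_i)+\omega_iz_i^2\big)$ satisfies*

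$$V(\mu(x))\le V(x)-c\,\mathcal E(x)\quad\text{for every state }x.\tag{4}$$

*Proof.* By (2), the map $\omega\mapsto\eta^{-1}\big(\omega^0+C_1|\omega(W-\bar W)|\big)$ is a contraction for $|\cdot|_*$, with ratio $2C_1\delta/\eta\le\frac12$. Its fixed point satisfies $\omega\ge0$, $|\omega|_*\le C\delta$, and

$$C_1\omega W-\eta\omega\le C_1\omega\bar W-\omega^0 .$$

Multiply the inequality of Lem. A.5 by $\omega_i$, sum over $i$, and use (3). This gives

$$\sum_i\omega_i\big((z_i')^2-z_i^2\big)\le-\sum_i\omega_i^0z_i^2+C\delta\mathcal E .$$

Adding the inequality of Lem. A.4 proves (4). ∎

**Proposition A.2 (Blow-ups with Dissenters).** *Assume that $G$ is a blow-up and that (C3) holds. Then some bounded function $V\ge0$ satisfies (4).*

*Proof.* Center $F$ at $v=\frac12$. Call $i$ *fragile* if $\beta_i^{\rm in}$ is not $1$-stable. The gains of $\beta_i^{\rm in}$ and $\bar\beta$ differ by at most $C\zeta_i$, so a fragile agent has $\zeta_i\ge c$. Hence at most a fraction $C\delta^2$ of each group is fragile.

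The set of *dissenters* at the state $x$ is $D=D(x)=\{i\text{ fragile}:|z_i|>\rho\}$. Let $\theta_a=|D\cap a|/m$ and $\Theta=m\sum_a\alpha_a\theta_a$. We have both $\theta_a\le C\delta^2$ and $\theta_a\le4\|z_a\|^2$, so

$$\theta_a\le C\delta\|z_a\| .\tag{5}$$

*Step 1: removing the dissenters.* Let $\tilde x_i=X_a$ for $i\in D$ and $\tilde x_i=x_i$ otherwise, and write $\tilde u=u(\tilde x)$. Quantities without a tilde refer to $x$.

By Lem. A.2(3), $\mathcal E(x-\tilde x)\le m\sum_{a,b}\alpha_aw_{ab}(2\theta_a+2\theta_b)\le6\Theta$. Hence

$$\mathcal E(x)\le2\mathcal E(\tilde x)+12\Theta .\tag{6}$$

We have $|\tilde z_i|\le|z_i|\mathbf 1_{i\notin D}+\theta_a$. In a blow-up, we also have

$$|u_i|\le C\big(|z_i|+\sqrt{e_a}\big),\qquad |\tilde u_i|\le C\big(|z_i|\mathbf 1_{i\notin D}+\sqrt{e_a}\big).$$

The fixed-point equation for $\pi$ gives $\pi_j\le C\sum_a\alpha_aw_{ab}\le C\alpha_b$.

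Apply Lem. A.4 to $\tilde x$. By (5), the terms with $i\in D$ on its left side total at most $Cm\sum_a\alpha_a\theta_a\sqrt{e_a}\le C\delta\mathcal E(x)$ in absolute value. Using (3) and (5) on its right side, we get

$$\sum_{i\notin D}\pi_i\big[F(x_i+\tilde u_i)-F(x_i)\big]\le-c\,\mathcal E(\tilde x)+2\sum_{i\notin D}\omega_i^0z_i^2+C\delta\mathcal E(x).\tag{7}$$

*Step 2: the pull of the dissenters.* For $i\notin D$,

$$u_i-\tilde u_i=\sum_{j\in D}W_{ij}\big[\beta_{ij}(x_j-x_i)-\beta_{ij}(X_b-x_i)\big].$$

The bracket equals $\beta_{ij}(z_j)+O(|x_i-X_b|)$. By the mean value theorem and the bounds on $u_i$ and $\tilde u_i$,

$$F(x_i+u_i)-F(x_i+\tilde u_i)=\sum_{j\in D}W_{ij}\Big[F'(X_b)\beta_{ij}(z_j)+O\big(|z_i|+\sqrt{e_{ab}}+\sqrt{e_a}\big)\Big].$$

Multiply by $\pi_i$ and sum over $i\notin D$. By (5) we have $\theta_b\le C\delta\sqrt{e_{ab}}$, so the errors total at most

$$Cm\sum_{a,b}\alpha_aw_{ab}\theta_b\big(\sqrt{e_{ab}}+\sqrt{e_a}\big)\le C\delta\mathcal E(x).$$

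By Lem. A.2(2) and $\theta_a\le C\delta^2$, the main term belonging to $j\in D$ is

$$F'(X_b)\sum_a\alpha_aw_{ab}\big(\beta^{\rm out}_{aj}(z_j)+O(\delta)\big).$$

If $z_j>\rho$, then $X_b<1-\rho=\frac12-\eta$, so $F'(X_b)\le-c$. Also $\beta^{\rm out}_{aj}(z_j)\ge\eta/2$ by (C3). If $z_j<-\rho$, both signs are reversed. In either case Lem. A.2(3) shows that the term is at most $-c\alpha_b$. So the main terms total at most $-c\Theta$. Together with (6) and (7), this yields

$$\sum_{i\notin D}\pi_i\big[F(x_i')-F(x_i)\big]\le-c\,\mathcal E(x)+2\sum_{i\notin D}\omega_i^0z_i^2 .\tag{8}$$

*Step 3: the Lyapunov function.* Let $\omega=2\omega^0/\eta$ and $M_i=\pi_iF(1)+\omega_i$. Define $V=\sum_iV_i$, where

$$V_i(x)=\begin{cases}M_i&\text{if }i\in D(x),\\ \pi_iF(x_i)+\omega_iz_i^2&\text{otherwise.}\end{cases}$$

We always have $V_i\le M_i$, so $V_i(x')\le V_i(x)$ for $i\in D(x)$.

If $i\notin D(x)$, then Lem. A.5 applies with $r=1$ or $r=\rho$. In a blow-up $(Wz^2)_i\le e_a$, so

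$$(z_i')^2\le(1-\eta)z_i^2+Ce_a .\tag{9}$$

If such an $i$ belongs to $D(x')$, then $i$ is fragile and $|z_i|\le\rho<|z_i'|$, so (9) forces $e_a\ge c$. Thus every $i\notin D(x)$ satisfies

$$V_i(x')\le\pi_iF(x_i')+\omega_i(z_i')^2+CM_ie_a\mathbf 1_{i\text{ fragile}} .$$

By Cauchy–Schwarz, the sum of $M_i$ over the fragile agents of $a$ is at most $C\delta m\alpha_a$. Summing over $i$ and using (8), (9) and (3), we obtain $V(x')-V(x)\le-(c-C\delta)\mathcal E(x)$. ∎

**Lemma A.6 (Convergence).** *If a function $V\ge0$ satisfies (4), then the agents converge to consensus from every initial state.*

*Proof.* Let $\Delta_t=\max B^t-\min B^t$. By (4), $\sum_t\mathcal E(B^t)<\infty$. The quadratic form $\mathcal E$ vanishes only on constants, so $\sum_t\Delta_t^2<\infty$. It remains to show that $Y_t=\sum_i\pi_iB_i^t/\sum_i\pi_i$ converges.

We always have $|Y_{t+1}-Y_t|\le C\Delta_t\to0$. If the clamp is inactive at step $t$, then Lem. A.2(1) and $|\beta_{ij}(z)-s_{ij}z|\le Cz^2$ give $|Y_{t+1}-Y_t|\le C\Delta_t^2$.

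Suppose $Y_t$ has a limit point $Y\in(0,1)$. Choose $\epsilon>0$ with $[Y-3\epsilon,Y+3\epsilon]\subset(0,1)$. For large $t$, the clamp is inactive whenever $|Y_t-Y|\le2\epsilon$. Take a large $t_0$ with $|Y_{t_0}-Y|<\epsilon$ and $C\sum_{t\ge t_0}\Delta_t^2<\epsilon$. By induction the clamp stays inactive from $t_0$ on, so $Y_t$ has summable increments and converges.

Otherwise all limit points lie in $\{0,1\}$. Since the increments tend to $0$, there is only one. ∎

### A.3 Proofs of the Consensus Theorems

**Lemma A.7 (Large Deviations).** *Let $r\in\{\frac12,1\}$ and $0<\kappa'<\kappa_r$. For every sufficiently small $\eta$ there is a constant $K$ with the following property. Let the profiles $q^j$ be independent, each either a unit vector drawn from $p$ or equal to $p$. Let $t_j\in[0,1/d]$ sum to $1$, and put $\hat q=\sum_jt_jq^j$. Then $\varphi_{\hat q}$ is $\min(r+\eta,1)$-stable with probability at least $1-Ke^{-\kappa'd}$.*

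*Proof.* Let $\mathcal Q_\eta$ be the set of profiles whose gain leaves $(\eta,2-\eta)$ at some $z$ with $|z|\le\min(r+\eta,1)$. These sets are compact and decrease to $\mathcal Q_0$ as $\eta\downarrow0$. Since $\mathrm{KL}$ is continuous, $\mathrm{KL}>\kappa'$ on $\mathcal Q_\eta$ for small $\eta$.

Given $q\in\mathcal Q_\eta$, put $h_l=\ln(q_l'/p_l)$, where $q'$ is a positive profile close to $q$. Then $\sum_lp_le^{h_l}=1$ and $h\cdot q>\kappa'$. Finitely many, say $K$, of the open half-spaces $\{q:h\cdot q>\kappa'\}$ cover $\mathcal Q_\eta$.

For each such $h$ we have $\mathbb E\,e^{h\cdot q^j}\le1$. Since $dt_j\le1$, Jensen's inequality gives $\mathbb E\,e^{d\,h\cdot\hat q}\le\prod_j(\mathbb E\,e^{h\cdot q^j})^{dt_j}\le1$. Markov's inequality and a union bound finish the proof. ∎

We also use a bound of Bandeira and van Handel [3, Cor. 3.12 and Rem. 3.13], applied to the symmetric dilation of a matrix. Let $Y$ be an $m\times m$ matrix with independent centered entries bounded by $\sigma_*$. Suppose the variances in each row and each column sum to at most $\sigma^2$. Then, for an absolute constant $c_0$ and all $t\ge0$,

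$$\Pr\big(\|Y\|\ge c_0\sigma+t\big)\le2m\exp\big(-t^2/(c_0\sigma_*^2)\big).\tag{10}$$

**Proof of Theorem 1 (Consensus I).** We may assume $n<e^{\kappa d}$, since otherwise there is nothing to prove; in (b) this uses $n\le|E|$. Choose $\kappa'>\kappa$ below the relevant exponent.

For (a), take $\eta$ from Lem. A.7 with $r=1$. Since $W_{ij}\le1/d$, condition (C2$_1$) fails with probability at most $Kne^{-\kappa'd}$.

For (b), take $\eta$ that serves in Lem. A.7 both for $(\frac12,\kappa')$ and for $(1,\kappa'/2)$. Then (C2$_\rho$) fails with probability at most $Kne^{-\kappa'd}$. The biases $\beta_j^{\rm in}$ and $\beta^{\rm out}_{aj}$ are independent, because the only edge they can share is a self-loop, whose profile is deterministic. There are at most $|E|$ relevant pairs $(j,a)$. So (C3) fails with probability at most $K^2|E|e^{-\kappa'd}$.

In both cases $\eta$ determines $\delta$, and it remains to check (C1). We have $N^{ab,l}=Y+p_l(P^{ab}-J)$, where $Y_{ij}=P^{ab}_{ij}(q_l^{ij}-p_l)$. Each row and column of $P^{ab}$ has Euclidean length at most $\lambda+m^{-1/2}$, and $m\ge d$. So (10) applies with $\sigma=\lambda+d^{-1/2}$ and $\sigma_*=1/d$. Choose $\lambda$ and $d_0$ so that $c_0\sigma+\lambda\le\delta/2$. Then (C1) fails with probability at most $2kn^2e^{-\delta^2d^2/(4c_0)}$, which is below $\frac12e^{-\kappa d}$ for large $d$.

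For large $d$, all the required conditions therefore hold with the claimed probability. Part (a) follows from Prop. A.1 and Lem. A.6. Part (b) follows from Prop. A.2 and Lem. A.6. ∎

**Proof of Theorem 2 (Consensus II).** The probability estimates for Th. 1(a) did not use connectivity, so we may assume (C1) and (C2$_1$).

Let $S$ be the set of agents in a source component of the skeleton. If that component has no edges, then each agent of $S$ is a source component of $G$ and has a constant opinion. Otherwise $S$ converges to consensus by Prop. A.1 and Lem. A.6. In that case $S$ contains a source component of $G$, because no edge enters $S$.

Whenever $w_{ab}>0$, each agent of $a$ has an influencer in $b$. So every source component of $G$ meets some such $S$, and is therefore contained in it. This proves the first assertion.

If $A$ converges to $v$, so does every source component. Conversely, suppose that all source components converge to $v$. Then so does the union $A_0$ of the sets $S$.

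Form an auxiliary system, with update $\hat\mu$, by setting $W_{ij}=1/n$ and $q^{ij}=p$ for all $i\in A_0$ and $j\in A$. Its skeleton is strongly connected, and it satisfies (C1) and (C2$_1$). Let $V$ and $\mathcal E$ be given by Prop. A.1 for this system, with $F$ centered at $v$. Let $U$ be the sum of the terms of $V$ with $i\notin A_0$.

The maps $\mu$ and $\hat\mu$ agree in the coordinates outside $A_0$, which is a union of groups. Hence every state $x$ that equals $v$ on $A_0$ satisfies

$$U(\mu(x))\le V(\hat\mu(x))\le V(x)-c\,\mathcal E(x)=U(x)-c\,\mathcal E(x).\tag{11}$$

Let $\Omega$ be the set of limit points of $(B^t)$. It is compact, $\mu(\Omega)=\Omega$, and all its states equal $v$ on $A_0$. Choose $x\in\Omega$ such that $\mu(x)$ maximizes the continuous function $U$ on $\Omega$. By (11), $\mathcal E(x)=0$, so $x$ and $\mu(x)$ are constantly $v$. Hence $U=0$ on $\Omega$. By (11) again, $\mathcal E=0$ on $\Omega$. So $\Omega$ consists of the constant state $v$. ∎

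### A.4 Proof of Optimality

We use a standard variant of the Poincaré–Miranda theorem.

**Lemma A.8 (Zeros).** *Let $\mathcal K$ be a finite product of closed Euclidean balls $\mathcal K_t$ with centers $o_t$; intervals count as balls. Let $\Psi=(\Psi_t)$ be continuous on $\mathcal K$, with $\Psi_t$ taking values in the space containing $\mathcal K_t$. Suppose that, for each $t$, the product $\Psi_t(y)\cdot(y_t-o_t)$ does not take both signs on $\{y\in\mathcal K:y_t\in\partial\mathcal K_t\}$. Then $\Psi$ has a zero.*

*Proof.* After changing the signs of some $\Psi_t$, all these products are at most $0$. By Brouwer's theorem, some $y$ equals the nearest-point projection of $y+\Psi(y)$ onto $\mathcal K$. If $y_t$ is interior, then $\Psi_t(y)=0$. Otherwise $\Psi_t(y)$ is a nonnegative multiple of $y_t-o_t$, and the sign condition makes it $0$. ∎

**Proof of Theorem 3 (Optimality).** Choose $\kappa'<\kappa$ above the relevant exponent. Both constructions have a group $H_1$ and $n_f=d\lfloor e^{\kappa'd}\rfloor$ *followers*, divided into groups of size $d$. They have $O(dn_f)$ edges, which is at most $e^{\kappa d}$ for large $d$. Below, $o(1)$ and "with high probability" refer to $d\to\infty$.

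The empirical profile of $d$ independent draws equals a given rounding of a profile $q$ with probability $e^{-d(\mathrm{KL}(q)+o(1))}$ [4, Th. 11.1.4]. Different followers have independent edges. So if $\mathrm{KL}(q)<\kappa'$, then with high probability some follower's edges from $H_1$ have empirical profile $q+o(1)$.

**Part (b).** Let every agent, including those of $H_1$, be influenced uniformly by $H_1$ and by nobody else. Then $H_1$ is the only source component. If it starts at a common value $v$, it stays there.

By oddness and continuity of the gain, there are $q$ and $z_*\in(0,1)$ with $\mathrm{KL}(q)<\kappa'$ and $\varphi_q(z_*)\notin[0,2z_*]$. With high probability, the bias $\beta=\beta_j^{\rm in}$ of some follower $j$ has the same property.

If $\beta(z_*)<0$, take $v=0$. The follower's update $y\mapsto[y-\beta(y)]_0^1$ then has a fixed point in $[z_*,1]$.

If $\beta(z_*)>2z_*$, then $z_*<\frac12$ and $\beta(\frac12)\le1$. So $\beta(z)=2z$ for some $z\in(z_*,\frac12]$. With $v=\frac12$, the follower can alternate between $\frac12+z$ and $\frac12-z$ forever.

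**Part (a).** *The graph.* Enlarge $H_1$ to a *core* $H$ of $L$ groups. For small $\theta,\tau>0$, assign weights as follows.

- A follower spreads weight $1-\theta$ uniformly over $H_1$, and weight $\theta$ uniformly over $H$.
- An agent of $H_1$ gives weight $\tau$ to each follower and spreads the rest uniformly over $H$.
- Every other core agent spreads all their weight uniformly over $H$.

This is a strongly connected $d$-blow-up whose edge set does not depend on $\theta$ or $\tau$.

By Hoeffding's inequality, we can fix a constant $L$ such that, with high probability, every follower's average slope over $H$ lies in $(0,1)$. For each $d$ there are finitely many bias assignments. We can therefore fix $\theta<1/d$ such that, on this event, no follower has $(\beta_j^{\rm in})'(0)\in\{0,2\}$.

Say that a follower has *type* $(q,q')$ if $\beta_j^{\rm in}=\varphi_q+o(1)$ and $\beta^{\rm out}_{H_1j}=\varphi_{q'}+o(1)$ uniformly. If $\mathrm{KL}(q)+\mathrm{KL}(q')<\kappa'$, then with high probability there are more than any fixed number of such followers.

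Averages and norms are now taken over $H$. Define $(\mathcal Ly)_i=|H|^{-1}\sum_{j\in H}s_{ij}(y_i-y_j)$. Hoeffding's inequality for the row sums, together with (10), shows that with high probability

$$\|\mathcal L-s(\mathrm{Id}-J)\|=o(1).\tag{12}$$

Write the core opinions as $v+\tau y_i$. For fixed $d$, let $\tau\to0$. Uniformly on bounded sets, followers $j$ and core agents $i$ satisfy

$$u_j\to-\beta_j^{\rm in}(x_j-v),\qquad \frac{u_i}\tau\to-(\mathcal Ly)_i+g_i,\tag{13}$$

where $g_i=\sum_{j\text{ follower}}\beta_{ij}(x_j-v)$ for $i\in H_1$, and $g_i=0$ otherwise. We verify strict inequalities on compact sets in this limit. They then hold for one small $\tau$ that serves all the finitely many relevant assignments.

A fixed number $n_0$ of followers will be *special*. Each remaining, *ordinary*, follower has a variable $x_j-v\in[-h,h]$. Take $h>0$, depending on $d$, so small that the ordinary followers contribute at most $1/d$ to each $|g_i|$ and satisfy $\beta_j^{\rm in}(h)\notin\{0,2h\}$. This is possible by the choice of $\theta$. Then $\|g\|\le n_0+1$. Put $R=4(n_0+1)/s$.

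By the choice of $\kappa'$, there are $q$ and $z_*\in(0,1)$ with $\varphi_q(z_*)\notin[0,2z_*]$ and $\mathrm{KL}(q)<\kappa'$, such that $z_*<\frac12$ or $2\,\mathrm{KL}(q)<\kappa'$.

*Case 1: $\varphi_q(z_*)>2z_*$.* Fix $v=\frac12$ and let $\|y\|\le R$. Take one special follower, of type $(q,p)$, with $x_j-v\in[z_*,\frac12]$. Put $\Psi_i=2(x_i-\frac12)+u_i$ for every agent $i$. We check the conditions of Lem. A.8.

- For the special follower, $\Psi_j<0$ at the left endpoint by (13). At the right endpoint, $\Psi_j=1+u_j\ge0$ for every $\tau$.
- For an ordinary follower, $\Psi_j$ has opposite signs at $\pm h$, by oddness.
- On the core, $\Psi/\tau\to2y-\mathcal Ly+g$. This has positive inner product with $y$ when $\|y\|=R$, since $\|\mathcal L\|\le1$ by (12).

At a zero of $\Psi$ we have $\mu(x)=\mathbf 1-x$. By oddness, $\mu(\mathbf 1-x)=x$. This periodic orbit does not converge to consensus.

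*Case 2: $\varphi_q(z_*)<0$.* We construct a fixed point at which two kinds of dissenters pull the core in opposite directions.

The function $f=\varphi_q/\bar\beta$ extends continuously to $[0,z_*]$, with $f(0)\ge0>f(z_*)$. A real function has only countably many local maximum values, so we can choose $t>0$ such that $-t>f(z_*)$ and $-t$ is not one of them. Let $z_1\in(0,z_*)$ be the last point of $[0,z_*]$ where $f=-t$, and put $\hat q=(q+tp)/(1+t)$.

By convexity, $\mathrm{KL}(\hat q)\le\mathrm{KL}(q)$. The bias $\varphi_{\hat q}$ vanishes at $z_1$ and is negative on $(z_1,z_*]$. It is positive at points arbitrarily close to $z_1$ on the left.

The first special followers are *anchors*, of type $(\hat q,q')$, placed at opinion $1$. Here $q'$ is $p$ or $(1-\epsilon)p+\epsilon\hat q$, with $\epsilon$ so small that $\mathrm{KL}(\hat q)+\mathrm{KL}(q')<\kappa'$ and $\varphi_{q'}>0$ on $[z_1,z_*]$. Since $\varphi_{\hat q}$ is not constant on $(z_1,z_*]$, one of the two choices makes $\varphi_{q'}$ nonconstant there. Pick $z_2,z_3\in(z_1,z_*]$ with $\varphi_{q'}(z_2)<\varphi_{q'}(z_3)$.

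The other special followers are *counterweights*, of type $(\hat q,q'')$, placed at $v+\sigma z$ with $z$ near $z_1$. If $z_*<\frac12$, take $q''=p$ and $\sigma=-1$. Otherwise $2\,\mathrm{KL}(q)<\kappa'$, and we take $q''=q$ and $\sigma=1$. In both cases $\mathrm{KL}(\hat q)+\mathrm{KL}(q'')<\kappa'$ and $\varphi_{q''}(\sigma z_1)<0$.

We can therefore choose positive integers $n_1,n_2$ such that

$$n_1\varphi_{q'}(z_2)+n_2\varphi_{q''}(\sigma z)<0<n_1\varphi_{q'}(z_3)+n_2\varphi_{q''}(\sigma z)\tag{14}$$

holds at $z=z_1$. Choose $0<z_-<z_1<z_+<\min(z_2,z_3)$ such that (14) holds on $[z_-,z_+]$ and $\varphi_{\hat q}(z_-)>0>\varphi_{\hat q}(z_+)$.

Take $n_1$ anchors and $n_2$ counterweights, and apply Lem. A.8 with the following variables and components.

- The variable $v$ ranges between $1-z_2$ and $1-z_3$, with component $\langle u_H\rangle/\tau$. By (12) and (13), its limit is $L^{-1}\sum_{j\text{ special}}\beta^{\rm out}_{H_1j}(x_j-v)+o(1)$. By (14), this has opposite signs at the two endpoints.
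- The variable $y$ satisfies $\langle y\rangle=0$ and $\|y\|\le R$, with component $(u_H-\langle u_H\rangle)/\tau$. When $\|y\|=R$, the average of $y$ times this component has limit at most $-sR^2/2+(n_0+1)R<0$.
- Each counterweight has a distance $z\in[z_-,z_+]$, with component $u_j$. By (13), the signs at the two endpoints are opposite.
- Each ordinary follower has $x_j-v\in[-h,h]$, with component $u_j$. The signs at the endpoints are again opposite.

For small $h$ and $\tau$, all these opinions lie in $(0,1)$. For the counterweights, this is because $v-z_+>1-2z_*>0$ when $\sigma=-1$, and $v+z_+<1$ when $\sigma=1$.

Lem. A.8 gives a state with $u_i=0$ for every agent other than the anchors. Since $1-v$ lies between $z_2$ and $z_3$, (13) gives $u_j>0$ for each anchor, so the clamp keeps the anchors at $1$. This state is a nonconstant fixed point of $\mu$. ∎
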